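# The Bias–Variance Frontier for the Fractional Parameter in Non-Gaussian Linear Processes: A Score Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variance any estimator of the fractional parameter must accept in return for a given bias. The data are a stationary, causal and invertible linear process whose i.i.d. innovations have four moments. The logarithm of the short memory spectrum has its $r$th derivative bounded by $L$ at all frequencies, where $r\ge2$ is an integer. At the rate $n^{-r/(2r+1)}$, among estimators with worst-case asymptotic bias at most $b$, the infimum of the worst-case asymptotic variance is exactly $\kappa_r(L/b)^{1/r}/J$. Here $\kappa_r$ is a variational constant and $J\ge1$ is the standardized Fisher information of the innovations. The bound can be approached without knowing the innovation distribution. When $J$ is infinite, the rate itself can change. For innovations with a known symmetric beta distribution of shape $1\le\alpha<2$, the minimax rate is $n^{-r/(\alpha r+1)}$, up to logarithmic factors. With uniform innovations and two derivatives, this is $n^{-2/3}$ in place of the classical $n^{-2/5}$.

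*Keywords:* Long memory; bias adjustment; adaptive estimation; Fisher information; minimax rate.

*MSC subject classifications:* Primary 62M10, 62M15; Secondary 62C20.

## 1 Introduction

Persistent series in hydrology, economics and finance are often described by a spectral density
$$
f_{YY}(\lambda)=\frac{\sigma^2}{2\pi}\,|2\sin(\lambda/2)|^{-2d}e^{g(\lambda)},\qquad |\lambda|\le\pi. \tag{1}
$$
The parameter $d$ measures memory, and the unknown function $g$ represents the short run dynamics. The log-periodogram regression (LPR) estimator of Geweke and Porter-Hudak (1983) and the local Whittle estimator studied by Robinson (1995) need no model for $g$, but both are biased by its curvature.

Corrections have been proposed by Andrews and Guggenberger (2003), Andrews and Sun (2004) and Guggenberger and Sun (2006), each at some cost in variance. Nadarajah, Martin and Poskitt (2019) combine full-sample and sub-sample LPR estimators with the aim of avoiding this cost, and they allow for non-Gaussian data. Their work raises two questions. Among all estimators, what is the least variance compatible with a given bias? And does the answer depend on Gaussianity?

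The existing optimality theory mainly concerns rates. Giraitis, Robinson and Samarov (1997) and Andrews and Guggenberger (2003) obtain the rate $n^{-r/(2r+1)}$ for Gaussian data with smoothness $r$; see also Soulier (2010). Faÿ (2010) shows that a tapered LPR estimator attains the Gaussian rate for a class of linear processes. Iouditsky, Moulines and Soulier (2001) find an exact constant for Gaussian data with analytic $g$. To our knowledge, no exact bound is available under finite smoothness, even for Gaussian data. Gains from a non-Gaussian likelihood have been established when the short memory component is parametric (Kreiss, 1987; Hallin et al., 1999; Robinson, 2005).

We answer both questions for causal, invertible linear processes with i.i.d. innovations and a globally smooth $g$. Theorem 1 gives the exact bias–variance frontier under four moments. The frontier is inversely proportional to the standardized Fisher information of the innovations, and one estimator comes within any prescribed factor above one of it for every innovation distribution. Theorem 2 finds the minimax rate, up to logarithms, for a family of known bounded distributions with infinite information. This rate is always faster than the Gaussian one, and it can be faster than $n^{-1/2}$.

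The duality behind Theorem 1 is that of Donoho and Low (1992) and Low (1995) for Gaussian white noise, and the score is selected by the criterion of Cox (1985). The exponent in Theorem 2 also occurs in regression with irregular errors (Jirak, Meister and Reiß, 2014), and Yi and Neykov (2024) study the whole coefficient vector in linear regression with uniform errors. Our lower bound concerns a single coordinate, and it must show that a growing number of nuisance parameters hides the edge of the innovation density. For this we combine a weighted van Trees argument, in the spirit of Bobrovsky, Mayer-Wolf and Zakai (1987), with the logarithmic barrier of interior point theory (Nesterov and Nemirovskii, 1994).

Section 2 states the assumptions, Section 3 constructs the estimators and Section 4 presents the theorems. Section 5 discusses their scope. Proofs are in Appendix A, with three technical lemmas in Appendix B. Throughout, $B$ is the backward shift operator, and fractional time indices are rounded down.

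## 2 The model and the measure of performance

We observe $Y_1,\dots,Y_n$. Fix an integer $r\ge2$ and constants $L>0$ and $0<d_*<1/2$. The assumptions on the data generating process are as follows.

**(A.1)** $Y_t=\mu+\Psi(B)\varepsilon_t$, where $\Psi(z)=(1-z)^{-d}A(z)$ and $A(z)=\exp(\sum_{k\ge1}c_kz^k)$, with $\mu$ and the $c_k$ real and $|d|\le d_*$.

**(A.2)** The function $g(\lambda)=2\sum_{k\ge1}c_k\cos k\lambda$ has a Lipschitz derivative of order $r-1$, and $\|g^{(r)}\|_\infty\le L$.

**(A.3)** The $\varepsilon_t$ are i.i.d. with distribution $F$, mean zero, variance $\sigma^2>0$ and finite fourth moment.

Let $\mathcal P$ be the set of $(\mu,d,g)$ allowed by (A.1)–(A.2). Every causal, invertible ARFIMA model belongs to $\mathcal P$ for suitable $L$ and $d_*$. Define
$$
I(F)=\sup_{\psi\in C_c^1}\{2E\psi'(\varepsilon_0)-E\psi(\varepsilon_0)^2\},\qquad J=\sigma^2I(F). \tag{2}
$$
By Huber (1981, Theorem 4.2), $I(F)$ is finite exactly when $F$ has an absolutely continuous density $f$ with $\int f'^2/f<\infty$, and it then equals this integral. One has $J\ge1$, with equality only for Gaussian $F$.

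**Definition 1.** Put $\rho_n=n^{-r/(2r+1)}$ and fix $F$. An estimator $\hat d$ has *asymptotic bias at most $b$ and variance at most $V$* if, along every sequence of parameters in $\mathcal P$, the variables $(\hat d-d)/\rho_n$ are tight, and each weak limit point has absolute mean at most $b$ and variance at most $V$.

This holds, in particular, if the finite sample bias and variance are bounded over $\mathcal P$ by $(b+o(1))\rho_n$ and $(V+o(1))\rho_n^2$.

## 3 The score-corrected estimator

### 3.1 Derivation of the optimal weights

The coefficient of $z^k$ in $\log\Psi(z)$ is $d/k+c_k$. We estimate a weighted sum of these coefficients. For a real Schwartz function $W$, write $w=W^{(r)}$ and $\ell(W)=-2\int_{\mathbb R}w(u)\log|u|\,du$, and set
$$
\kappa_r=4\pi\inf\big\{\|w\|_2^2\,\|W\|_1^{1/r}:\ \ell(W)=1\big\}. \tag{3}
$$
Both the objective and the constraint are unchanged by the rescaling $w(u)\mapsto sw(su)$.

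The constant is positive. Indeed, $\log|u|$ is the sum of an $L^2$ function and a function with bounded $r$th derivative, so $|\ell(W)|\le C(\|w\|_2+\|W\|_1)$, and a rescaling makes the two norms equal.

By symmetrization, density and rescaling, (3) may be restricted to even $w$ whose transform $\hat w(x)=\int w(u)\cos(xu)\,du$ vanishes for $|x|\ge1$. For such a kernel and an integer $K$, put $a_k=2\hat w(k/K)$ and $\nu=\sum_{k=1}^Ka_k/k$. As $K\to\infty$,
$$
\nu\to1,\qquad \sum_ka_k^2\sim4\pi K\|w\|_2^2,\qquad 
\Big|\sum_ka_kc_k\Big|=\Big|\int w(u)g(u/K)\,du\Big|\le LK^{-r}\|W\|_1. \tag{4}
$$
These follow, in turn, from the Frullani identity $2\int_0^\infty\hat w(x)\,dx/x=\ell(W)$, Parseval's identity and integration by parts.

### 3.2 Definition of the estimator

Let $n_0=\lfloor n/\log n\rfloor$. For a power series $\Phi$ and a starting time $t_0$, write $(\Phi_+x)_t=\sum_{k=0}^{t-t_0-1}\Phi_kx_{t-k}$.

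Pilot values $\tilde d,\tilde c_1,\dots,\tilde c_K$, with $\tilde c_k=0$ for $k>K$, define a filter $\tilde\Psi$ as in (A.1). The *residuals started at $t_0$* are $e=\tilde\Psi_+^{-1}(Y-\bar Y)$, where $\bar Y$ averages the $n_0$ observations ending at $t_0$. Given a score $\psi$, a variance estimate $\tilde\sigma^2$ and a block of times $\mathcal I$, set
$$
\hat d=\frac1\nu\left\{\sum_{k=1}^Ka_k\Big(\frac{\tilde d}k+\tilde c_k\Big)+
\frac{\sum_{t\in\mathcal I}\psi(e_t)\sum_{k=1}^Ka_ke_{t-k}}{\tilde\sigma^2\sum_{t\in\mathcal I}\psi'(e_t)}\right\}. \tag{5}
$$
If any step below is undefined, put $\hat d=0$.

**Version I: unknown $F$.** Given $b>0$, take $K=\lceil(L\|W\|_1/b)^{1/r}n^{1/(2r+1)}\rceil$.

**Step 1.** Let $Q_j$ be the sample mean square of $(1-B^j)^4(1-B)^{-2}Y_t$ over $4j\le t\le n_0$. With $j=\lfloor n^{1/5}\rfloor$, define $\tilde d$ by $2^{3+2\tilde d}=Q_{2j}/Q_j$. This is a quadratic variation estimator of the type of Istas and Lang (1997).

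**Step 2.** Compute the sample autocovariances $\hat R_k$ of $(1-B)_+^{\tilde d}(Y-\bar Y)$, started at $n_0$, over $(n_0,2n_0]$. Let $\log\tilde\sigma^2,\tilde c_1,\dots,\tilde c_K$ be the Fourier coefficients of orders $0,\dots,K$ of $\log\sum_{|k|\le n^{4/25}}\hat R_ke^{ik\lambda}$.

**Step 3.** Fix a sequence in $C_c^\infty$ that is dense in $C_c^1$ for the $C^1$ norm. Retain the members whose index and $C^2$ norm are at most $\log n$. With residuals started at $2n_0$, choose the member $\hat\psi$ maximizing the average of $2\hat\psi'(e_t)-\hat\psi(e_t)^2$ over $(3n_0,4n_0]$. Let $\psi$ be $\hat\psi$ minus the average of $\hat\psi(e_t)$ over that block.

**Step 4.** Evaluate (5) with residuals started at $4n_0$ and $\mathcal I=(5n_0+K,n]$.

**Version II: beta innovations.** Let $F_\alpha$ have density proportional to $(1-x^2)^{\alpha-1}$ on $(-1,1)$, where $1\le\alpha<2$. Take $K=\lceil n^{1/(\alpha r+1)}\rceil$ and $D=\lfloor\log^3n\rfloor$.

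**Step 1.** Consider triples $(d',c',P')$ with $|d'|\le d_*$ and $\sum_{k\le K}k^{2r}c_k'^2\le L^2$, where $P'$ is a polynomial of degree at most $D$ bounded by one on $[n/4,n/2]$. Take an $n^{-5}$-net of them, in the $\ell^1$ norm for $(d',c')$ and the supremum norm for $P'$, with at most $\exp(CK\log n)$ elements. Form the residuals $e'$ of each element, started at $n_0$. The pilot is the element minimizing $\max_{n/4<t\le n/2}|e_t'-P'(t)|$.

**Step 2.** Restart the pilot's residuals at $n/2$. Let $\hat P$ minimize $\max_{5n/8<t\le3n/4}|e_t-\hat P(t)|$ among polynomials of degree at most $D$.

**Step 3.** Evaluate (5) with $e_t-\hat P(t)$ in place of $e_t$, $\tilde\sigma^2=\sigma^2$, $\mathcal I=(3n/4+K,\,3n/4+n/D^2]$ and $\psi(x)=\chi((x-1)/\tau)$. Here $\tau=K^{-r}\log^{C_0}n$ for a sufficiently large constant $C_0$. The function $\chi$ is smooth and non-decreasing, equals 0 below $-3$ and 1 above 3, and has positive derivative on $[-2,2]$.

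## 4 Asymptotic results

### 4.1 The bias–variance frontier

**Theorem 1.** *Let (A.1)–(A.3) hold and let $b>0$. Interpret $1/\infty$ as zero.*

*(i) If an estimator, which may depend on $F$, has asymptotic bias at most $b$ and variance at most $V$, then*
$$
V\ge\frac{\kappa_r}{J}\Big(\frac Lb\Big)^{1/r}.
$$

*(ii) For every $\kappa'>\kappa_r$ there is a kernel $W$ such that, for every $F$ satisfying (A.3), Version I has asymptotic bias at most $b$ and variance at most $\kappa'(L/b)^{1/r}/J$.*

Minimizing over $b$ shows that the infimum of $b^2+V$ over all estimators is
$$
(2r+1)\left(\frac{\kappa_rL^{1/r}}{2rJ}\right)^{2r/(2r+1)}.
$$

**Remark 1.** When $J<\infty$, no estimator has zero asymptotic bias and finite asymptotic variance in the sense of Definition 1. Theorem 5 of Nadarajah, Martin and Poskitt (2019), which asserts that their jackknife has no variance inflation, concerns a fixed spectral density. We do not use it. With $m$ sub-samples and bandwidth exponent $a$, their full-sample weight tends to $(1-m^{2a-4})^{-1}$, whereas their proof takes this limit to be one.

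**Remark 2.** Let $r=2$. The LPR weight $w(u)=-\frac14(1+\log|u|)1_{|u|<1}$ has $\|w\|_2^2=1/8$ and $\|W\|_1=1/18$. Smoothing it gives $\kappa_2\le\pi\sqrt2/12$. With $N$ frequencies and $|g''(0)|=L$, the formulae of Hurvich, Deo and Brodsky (1998) give absolute bias $2\pi^2LN^2/(9n^2)$ and variance $\pi^2/(24N)$. This variance is at least $J\pi^2/6$ times the frontier value at the same bias. For example, $J=5/4$ for Student's $t_5$ distribution and $J=2$ for the Laplace distribution.

### 4.2 Innovations with bounded support

When $J=\infty$, the frontier is zero at the classical rate. The next theorem identifies the correct rate for the beta family.

**Theorem 2.** *Let (A.1)–(A.3) hold with the known distribution $F=F_\alpha$, where $1\le\alpha<2$. There is a constant $C$ such that, as $n\to\infty$:*

*(i) Version II satisfies*
$$
\sup_{\mathcal P}\Pr\big\{|\hat d-d|>n^{-r/(\alpha r+1)}\log^Cn\big\}\to0.
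$$

*(ii) With the infimum taken over all estimators,*
$$
\inf_{\hat d}\sup_{\mathcal P}\Pr\big\{|\hat d-d|>n^{-r/(\alpha r+1)}\log^{-C}n\big\}\to1.
$$

**Remark 3.** The rate is faster than $n^{-1/2}$ when $r(2-\alpha)>1$. Informally, an error of size $K^{-r}$ in the fitted filter blurs the edge of the density and leaves effective information $K^{r(2-\alpha)}$. Balancing the variance $K/(nK^{r(2-\alpha)})$ against the squared bias $K^{-2r}$ gives $K^{\alpha r+1}=n$. Part (ii) shows that no method avoids this loss.

## 5 Discussion

For finite $J$, uniform bias correction has an exact price, and the innovation distribution enters that price only by replacing $n$ with $nJ$. The Gaussian distribution is the unique least favourable one. The beta family shows that the classical rate need not be a limit for non-Gaussian data.

These gains rely on recovering the innovations. This is why we assume independence, invertibility and smoothness at all frequencies, none of which is needed to define the LPR estimator. The constants $r$ and $L$ are taken as known. Theorem 1 is uniform over $\mathcal P$ for each $F$, but no uniformity in $F$ is claimed. We have not found a closed form for $\kappa_r$ or the exact logarithmic factors in Theorem 2. The sample splitting is designed for the proofs, and its finite sample performance has not been assessed.

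## References

Andrews, D. W. K. and Guggenberger, P. (2003). *Econometrica* 71, 675–712.

Andrews, D. W. K. and Sun, Y. (2004). *Econometrica* 72, 569–614.

Bobrovsky, B. Z., Mayer-Wolf, E. and Zakai, M. (1987). *Ann. Statist.* 15, 1421–1438.

Cox, D. D. (1985). *Ann. Inst. Statist. Math.* 37, 271–288.

Donoho, D. L. and Low, M. G. (1992). *Ann. Statist.* 20, 944–970.

Faÿ, G. (2010). Moment bounds for non-linear functionals of the periodogram. arXiv:0807.5096.

Geweke, J. and Porter-Hudak, S. (1983). *J. Time Ser. Anal.* 4, 221–238.

Giraitis, L., Robinson, P. M. and Samarov, A. (1997). *J. Time Ser. Anal.* 18, 49–60.

Hallin, M., Taniguchi, M., Serroukh, A. and Choy, K. (1999). *Ann. Statist.* 27, 2054–2080.

Huber, P. J. (1981). *Robust Statistics.* Wiley.

Hurvich, C. M., Deo, R. and Brodsky, J. (1998). *J. Time Ser. Anal.* 19, 19–46.

Iouditsky, A., Moulines, E. and Soulier, P. (2001). *Bernoulli* 7, 699–731.

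Istas, J. and Lang, G. (1997). *Ann. Inst. H. Poincaré Probab. Statist.* 33, 407–436.

Jirak, M., Meister, A. and Reiß, M. (2014). *Ann. Statist.* 42, 1970–2002.

Krahmer, F., Mendelson, S. and Rauhut, H. (2014). *Comm. Pure Appl. Math.* 67, 1877–1904.

Kreiss, J.-P. (1987). *Ann. Statist.* 15, 112–133.

Lovász, L. and Vempala, S. (2007). *Random Structures Algorithms* 30, 307–358.

Low, M. G. (1995). *Ann. Statist.* 23, 824–835.

Nadarajah, K., Martin, G. M. and Poskitt, D. S. (2019). Optimal bias correction of the log-periodogram estimator of the fractional parameter: a jackknife approach. arXiv:1903.07780.

Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM.

Robinson, P. M. (1995). *Ann. Statist.* 23, 1630–1661.

Robinson, P. M. (2005). *Ann. Statist.* 33, 1800–1842.

Soulier, P. (2010). Best attainable rates of convergence for the estimation of the memory parameter. arXiv:0906.0180.

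Yi, Y. and Neykov, M. (2024). Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli* 30.

## Appendix A: Proofs of Theorems and Lemmas

Positive constants $c,C$ do not depend on $n$ or on the point of $\mathcal P$. We write $X\preceq y$ if, for some $C$, $\Pr(|X|>y\log^Cn)\to0$ uniformly over $\mathcal P$. The same notation is used for non-random $X$. Let $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$.

For a sequence or power series, $|\cdot|_1$ and $|\cdot|_2$ are the $\ell^1$ and $\ell^2$ norms over indices up to $n$. Thus $|\Phi\Phi'|_i\le|\Phi|_1|\Phi'|_i$. The full $\ell^2$ norm is $\|\Phi\|$. By (A.2) and Parseval's identity, $\sum k^{2r}c_k^2\le L^2$. Since the Sobolev space of order two is a Banach algebra, $\sum(1+k)^4(A^{\pm1})_k^2\le C$.

Put $H=\log(\Psi/\tilde\Psi)$, $\gamma=e^H-1$ and $\Lambda(\Phi)=\sum_{k=1}^Ka_k\Phi_k$. Call a pilot *$\eta$-accurate* if
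$$
\sum_{k\le K}H_k^2\preceq\eta^2,\qquad \tilde d-d\preceq K^{1/2}\eta.
$$

**Lemma 1.** *Suppose that the pilot is $\eta$-accurate, $\eta\ge K^{-r}$ and $K^{1/2}\eta\le n^{-c}$. Then*
$$
|\gamma|_2\preceq\eta,\qquad|\gamma|_1\preceq K^{1/2}\eta,\qquad\Lambda(\gamma-H)\preceq K\eta^2. \tag{6}
$$
*With $v$ as in Lemma 4 of Appendix B, the residuals satisfy*
$$
e=\varepsilon+\gamma_+\varepsilon+v+\gamma_+v,\qquad\max_t|(\gamma_+v)_t|\preceq\eta. \tag{7}
$$

**Proof.** For $k>K$ we have $H_k=(d-\tilde d)/k+c_k$. Hence $|H|_2\preceq\eta$ and $|H|_1\preceq K^{1/2}\eta$. Expanding the exponential gives (6), since the $a_k$ are bounded. Finally, $e=(1+\gamma)_+(\varepsilon+v)$ and $|(\gamma_+v)_t|\le|\gamma|_2|v|_2$. ∎

Let $N=|\mathcal I|$, and write the ratio in (5) as $S/(\tilde\sigma^2S')$, where $S$ and $S'$ are averages over $\mathcal I$. Then
$$
\nu(\hat d-d)=\sum_ka_kc_k+\Big\{\frac S{\tilde\sigma^2S'}-\Lambda(\gamma)\Big\}+\Lambda(\gamma-H). \tag{8}
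$$
The next lemma will be applied to the middle term, conditionally on the earlier data.

**Lemma 2.** *Let $K^2\le n\preceq N$, and let $\mathcal I\subset(t_1+K,n]$ be a block of $N$ times. Put*
$$
\Delta_t=\sum_{k=1}^{t-t_1-1}\gamma_k\varepsilon_{t-k}+m_t.
$$
*Here $\gamma$ and $m$ are non-random, $\gamma$ satisfies the first two bounds in (6), and $\max|m_t|\preceq\eta$ over $\mathcal I$ and the $K$ preceding times. Let $\Xi(y,x)$ be bounded with two bounded derivatives in $x$, and put $\phi(x)=E\Xi(\varepsilon_0,x)$. Suppose that, for some $\omega,\tau>0$,*
$$
\sup_xE|\partial_x^j\Xi(\varepsilon_0,x)|^i\preceq\omega\tau^{-ij}\quad(i=1,2;\ j=0,1,2),\qquad\phi(0)\preceq\omega\eta/\tau.
$$
*Put $U_t=\sum_ka_k\varepsilon_{t-k}$ and $R_t=\sum_ka_k\Delta_{t-k}$. Let $S$, $S'$ and $M$ be the averages over $\mathcal I$ of*
$$
\Xi(\varepsilon_t,\Delta_t)(U_t+R_t),\qquad\partial_x\Xi(\varepsilon_t,\Delta_t),\qquad\{\Xi(\varepsilon_t,\Delta_t)-\phi(\Delta_t)\}U_t.
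$$
*Then*
$$
\frac\tau\omega(S'-ES')\preceq\frac1{\sqrt{n\omega}}+\frac{K^{1/2}\eta}{\tau\sqrt n}, \tag{9}
$$
$$
\frac\tau\omega\{S-\sigma^2\Lambda(\gamma)S'-M\}\preceq K\eta^2+\frac{\eta^2}\tau+\frac{K\eta}{\sqrt n}+\frac{(\tau K+K^{1/2})\eta}{\sqrt{n\omega}}. \tag{10}
$$

**Proof.** The variables $\Delta_t$, $U_t$ and $R_t$ are predictable. Their $L^4$ norms are $\preceq\eta$, $K^{1/2}$ and $K\eta$, respectively. Also $\|\phi(\Delta_t)\|_4\preceq\omega\eta/\tau$.

Consider first the terms in $R_t$. The average of the martingale differences $\{\Xi(\varepsilon_t,\Delta_t)-\phi(\Delta_t)\}R_t$ is $\preceq K\eta\sqrt{\omega/n}$. By Cauchy–Schwarz, the average of $\phi(\Delta_t)R_t$ is $\preceq\omega K\eta^2/\tau$.

It remains to treat $T=N^{-1}\sum\phi(\Delta_t)U_t$. Expand $\phi$ about $\Delta_t-\gamma_k\varepsilon_{t-k}$, which is independent of $\varepsilon_{t-k}$, and then restore the removed term inside $\phi'$. For $k\le K$, this gives
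$$
E\phi(\Delta_t)\varepsilon_{t-k}=\sigma^2\gamma_kE\phi'(\Delta_t)+O(\|\phi''\|_\infty\gamma_k^2).
$$
The factor $E\phi'(\Delta_t)$ does not depend on $k$. Hence $ET-\sigma^2\Lambda(\gamma)ES'\preceq\omega\eta^2/\tau^2$.

Replacing one innovation by an independent copy changes $T$ in $L^2$ by at most
$$
CN^{-1}\big\{\|\phi'\|_\infty|\gamma|_1K^{1/2}+K\max_t\|\phi(\Delta_t)\|_4\big\}\preceq\frac{\omega K\eta}{\tau n}.
$$
The Efron–Stein inequality therefore gives $T-ET\preceq\omega K\eta/(\tau\sqrt n)$.

In the same way, the standard deviation of $N^{-1}\sum\phi'(\Delta_t)$ is $\preceq\omega\tau^{-2}K^{1/2}\eta/\sqrt n$. The difference between $S'$ and this average is an average of martingale differences, and is $\preceq\tau^{-1}\sqrt{\omega/n}$. This proves (9). Multiply (9) by $\Lambda(\gamma)\preceq K^{1/2}\eta$, use $K\le\sqrt n$ and collect terms to obtain (10). ∎

**Proof of Theorem 1(ii).** Choose $W$ as in Section 3.1 with $4\pi\|w\|_2^2\|W\|_1^{1/r}\le\kappa'$.

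*The pilot for $d$.* The filter in Step 1 is a polynomial that vanishes at one. Its squared gain is $(2\sin(j\lambda/2))^8/(2\sin(\lambda/2))^4$. Since $g(\lambda)=g(0)+O(\lambda^2)$, the substitution $u=j\lambda$ gives
$$
EQ_j=C(d)\sigma^2e^{g(0)}j^{3+2d}\{1+O(j^{-2})\},
$$
with $C(d)$ bounded above and away from zero. The filtered series has spectral density at most $CjEQ_j$. The fourth moment formula for linear processes then gives $\operatorname{Var}Q_j\le C(j/n_0)(EQ_j)^2$. Thus $\tilde d-d\preceq n^{-2/5}$.

*The pilot for $g$.* Put $u=A(B)\varepsilon$. The proof of Lemma 4 shows that $(1-B)^d_+(Y-\bar Y)-u$ has $\ell^2$ norm $\preceq1$. Moreover, $|(1-z)^{\tilde d-d}-1|_1\preceq n^{-2/5}$. So the $\hat R_k$ differ from the sample autocovariances of $u$ by $\preceq n^{-2/5}$, uniformly in $k$. For $k\le K_1=n^{4/25}$, the latter have mean squared error $O(1/n_0)$.

The trigonometric sum in Step 2 therefore converges uniformly to $\sigma^2e^g$ in probability, and its $L^2$ error is
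$$
\preceq K_1^{1/2}n^{-2/5}+K_1^{-2}\preceq n^{-8/25}.
$$
The same bound holds for its logarithm. The pilot is thus $\eta$-accurate with $\eta=n^{-8/25}$, and $\tilde\sigma^2-\sigma^2\preceq\eta$.

*The score.* By (7) and Lemma 4, the average of $|e_t-\varepsilon_t|$ in Step 3 is $\preceq\eta$. By Chebyshev's inequality, all averages in that step differ from their expectations under $F$ by $\preceq\eta$. With the selected function held fixed in the expectations, (2) gives
$$
\hat I:=2E\hat\psi'(\varepsilon_0)-E\hat\psi(\varepsilon_0)^2\to I(F)
$$
in probability, uniformly over $\mathcal P$. Also $E\psi(\varepsilon_0)\preceq\eta$. When $\hat I>0$, we have $E\psi'\ge\hat I/2$ and $\operatorname{Var}\psi/(E\psi')^2\le1/\hat I$.

*The correction.* Condition on $\mathcal F_{4n_0}$. On an event in this $\sigma$-field whose probability tends to one, Lemma 2 applies with $\Xi(y,x)=\psi(y+x)$, $m=v+\gamma_+v$ and $\tau=\omega=1$. Since $(r+1)/(2r+1)\le3/5<16/25$, the right side of (10) is $O(\rho_nn^{-c})$. Moreover, $S'=E\psi'+o_p(1)$.

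The variable $M$ has conditional mean zero. We have $|\operatorname{Var}\psi(\varepsilon_0+x)-\operatorname{Var}\psi(\varepsilon_0)|\le C|x|\log^2n$ and $E|\Delta_t|U_t^2\preceq K\eta$. Hence $M/(\sigma^2E\psi')$ has conditional variance at most
$$
\frac{\sum a_k^2}{N}\Big\{\frac1{\sigma^2\hat I}+o(1)\Big\}.
$$
By (4), and since $N\sim n$, this is at most $\{\kappa'(L/b)^{1/r}/J+o(1)\}\rho_n^2$ on an $\mathcal F_{4n_0}$-event $\mathcal E$ whose probability tends to one. Equation (8) now gives
$$
\hat d-d=\sum_ka_kc_k+\frac{M1_{\mathcal E}}{\sigma^2E\psi'}+o_p(\rho_n).
$$
The first term is non-random and at most $b\rho_n$ in modulus. The second is centred and has the required variance bound. ∎

**Lemma 3.** *Fix $x>1$. For small $\delta>0$ and large $K$ there is a real power series $\Theta(z)=\sum_{k\ge1}\Theta_kz^k$ such that*
$$
\|\Theta\|^2\le\Big(\frac{2r}{2r+1}\Big)^2\frac{\delta^2}{\kappa_rK},\qquad|\Theta_k|\le\frac{C\delta}k,\qquad\|\Theta^m\|\le m!(C\delta)^m. \tag{11}
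$$
*For $|s|\le1$, the filter $e^{s\Theta}$ has the form (A.1) with $d=s\delta$ and*
$$
\|g^{(r)}\|_\infty\le x\delta K^r/(2r+1)+C\delta.
$$

**Proof.** By (3), homogeneity and the weighted arithmetic–geometric mean inequality, every Schwartz function $W$ satisfies
$$
|\ell(W)|\le\frac{2r}{2r+1}\Big(\frac{4\pi}{\kappa_r}\Big)^{1/2}\|W^{(r)}\|_2+\frac{\|W\|_1}{2r+1}.
$$
Apply the Hahn–Banach theorem in $L^2\oplus L^1$. It provides a function $h$ with
$$
\|h\|_2\le\frac{2r}{2r+1}\Big(\frac{4\pi}{\kappa_r}\Big)^{1/2},\qquad\|(h+2\log|u|)^{(r)}\|_\infty\le\frac1{2r+1}.
$$
We may take $h$ even. On $|u|\ge1$ it is square integrable and has bounded $r$th derivative, so its derivatives of orders $0,\dots,r$ are all bounded there. Multiplying by a sufficiently wide smooth cutoff makes $h$ compactly supported. This preserves the first bound and multiplies the second by at most $x$.

Define $\Theta$ by $\delta h(K\lambda)=\text{constant}+2\sum_k\Theta_k\cos k\lambda$ on $[-\pi,\pi]$. Parseval's identity gives the first bound in (11). The second holds because the Fourier transform of $h$ is $O(1/|u|)$. The third follows by comparing coefficients with those of $\{-C\delta\log(1-z)\}^m$, whose $L^2$ norm on the unit circle is at most $m!(C'\delta)^m$.

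Finally, up to a constant,
$$
g(\lambda)=s\delta\{h(K\lambda)+2\log|K\lambda|\}+2s\delta\log\{2\sin(\lambda/2)/\lambda\}.
$$
Its periodic extension is smooth at $\pm\pi$, since $h(K\lambda)$ vanishes near those points. The derivative bound follows. ∎

**Proof of Theorem 1(i).** We may assume $J<\infty$. Fix $L'<L$ and take $\delta=(2r+1)b\rho_n$ and $K\sim(L'/b)^{1/r}n^{1/(2r+1)}$. Apply Lemma 3 with $1<x<L/L'$. For large $n$, the models $\Psi_s=e^{s\Theta}$, $|s|\le1$, with $\mu=0$, lie in $\mathcal P$.

Reveal $\mathcal F_0$ to the observer. The conditional density of the sample is $p_s=\prod_{t=1}^nf(\varepsilon_t(s))$, where the $\varepsilon_t(s)$ solve $Y_t=\Psi_s(B)\varepsilon_t$ with the pre-sample innovations held fixed. By (11), they are almost surely analytic in $s$. Hence $\sqrt{p_s}$ is absolutely continuous in $s$. Differentiation gives
$$
\dot\varepsilon=-(\Psi_s^{-1})_+\{(\Theta\Psi_s)(B)\varepsilon\}.
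$$
This sequence is predictable, and (11) implies
$$
\|\dot\varepsilon_t\|_2\le\sigma e^{C\delta\log n}(\|\Theta\|+C\delta^2).
$$
The score $\sum_t(f'/f)(\varepsilon_t)\dot\varepsilon_t$ is a sum of martingale differences. Since $n\delta^4\to0$, its variance is at most $I_*+o(1)$ uniformly in $s$, where
$$
I_*=J(2rb)^2(b/L')^{1/r}/\kappa_r.
$$
It follows that $\|\sqrt{p_s}-\sqrt{p_{s'}}\|_2\le\frac12|s-s'|\{I_*+o(1)\}^{1/2}$, the norm including expectation over $\mathcal F_0$.

Pass to a subsequence along which $\hat d/\rho_n$ has a limit distribution for every rational $s$, and let $m_s$ be its mean. The Hellinger distance does not increase under measurable maps and is weakly lower semicontinuous. So the limit distributions satisfy the same bound, without the $o(1)$. Centre at $(m_s+m_{s'})/2$ and apply Cauchy–Schwarz to get
$$
|m_s-m_{s'}|\le|s-s'|\,I_*^{1/2}\{V+(m_s-m_{s'})^2/4\}^{1/2}.
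$$
Summing over increasingly fine partitions gives $m_1-m_{-1}\le2(I_*V)^{1/2}$. On the other hand, $|m_s-s(2r+1)b|\le b$, so $m_1-m_{-1}\ge4rb$. Therefore $V\ge\kappa_r(L'/b)^{1/r}/J$. Let $L'\uparrow L$. ∎

**Proof of Theorem 2(i).** Put $\eta=K^{-r}$. Then $n\eta^\alpha\asymp K$, $n/K\ge cK^2$ and $\eta\ge c/n$.

*The pilot.* Let $P$ be the polynomial of Lemma 4 for the start $n_0$. Consider the net element nearest to $(d,c_1,\dots,c_K,P)$. By Lemmas 1 and 4 and Hoeffding's inequality, its criterion is at most $1+\tau_0$ with probability tending to one, where $\tau_0=\eta\log^Cn$ for some $C\ge2$.

Now fix any net element, with associated series $\gamma'$. Write $e'_t-P'(t)=\varepsilon_t+\Delta_t'$, where $\Delta_t'$ is predictable. Suppose that $\sum_{k\le K}\gamma_k'^2\ge C_1\tau_0^2$ for a large constant $C_1$. By symmetry of $F$ and the Paley–Zygmund inequality,
$$
\Pr(|\Delta'_t|\ge2\tau_0\mid\mathcal F_{t-K-1})\ge c.
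$$
Divide $(n/4,n/2]$ into groups of $2K$ times. Given the past before a group, its second half contains at least $cK/2$ times with $|\Delta_t'|\ge2\tau_0$, with probability at least $c/2$. By Azuma's inequality there are at least $c'n$ such times in total, except with probability $e^{-c'n/K}$.

These times are predictable. At each of them, $|\varepsilon_t+\Delta_t'|>1+\tau_0$ has conditional probability at least $c\tau_0^\alpha$. The probability that this element has criterion at most $1+\tau_0$ is therefore bounded by
$$
e^{-cn/K}+e^{-cn\tau_0^\alpha}\le2e^{-c'K\log^2n}.
$$
A union bound over the net shows that the selected element has $\sum_{k\le K}\gamma_k^2\preceq\eta^2$.

Since $K^{1/2}\eta\le n^{-c}$, expanding $\log(1+\gamma)$ up to degree $K$ gives $\sum_{k\le K}H_k^2\preceq\eta^2$. On $K/2<k\le K$, the sequence $H_k-(d-\tilde d)/k=c_k-\tilde c_k$ has $\ell^2$ norm $O(\eta)$. Hence $\tilde d-d\preceq K^{1/2}\eta$, and the pilot is $\eta$-accurate.

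*The trend.* Now let $P$ be the polynomial of Lemma 4 for the start $n/2$. By (7) and Hoeffding's inequality conditional on $\mathcal F_{n/2}$,
$$
\max_{t>5n/8}|e_t-\varepsilon_t-P(t)|\preceq\eta.
$$
Thus, on the fitting block, $|\varepsilon_t+P(t)-\hat P(t)|$ exceeds one by an amount that is uniformly $\preceq\eta$.

With probability tending to one, every sub-interval of length $n/(40D^2)$ contains an innovation above $1-\eta$ and one below $-1+\eta$, because $n\eta^\alpha/D^2\gg\log n$. By property (M) of Appendix B, $\max|P-\hat P|\preceq\eta$ on the fitting block. The extremal growth of the Chebyshev polynomials extends this bound to the next $n/D^2$ times, at the cost of a constant factor.

*The correction.* The detrended residuals have the form $\varepsilon_t+\Delta_t$ of Lemma 2, with $t_1=3n/4$ and
$$
m_t=v_t-\hat P(t)+(\gamma_+v)_t+\sum_{n/2<s\le t_1}\gamma_{t-s}\varepsilon_s.
$$
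Hoeffding's inequality gives $\max|m_t|\preceq\eta$ and $\max|\Delta_t|\preceq\eta$ over those times. Choose $C_0$ so that $\max|\Delta_t|\le\tau$ with probability tending to one.

Take a smooth non-decreasing $\zeta$ equal to the identity on $[-\tau,\tau]$, with $|\zeta|\le2\tau$, $|\zeta'|\le1$ and $|\zeta''|\le C/\tau$. Put $\Xi(y,x)=\psi(y+\zeta(x))$. With probability tending to one, using $\Xi$ leaves $S$ and $S'$ unchanged.

Since $\Xi$ vanishes for $y<1-5\tau$, Lemma 2 applies conditionally on $\mathcal F_{t_1}$, with $\omega=\tau^\alpha$. We have $\phi'\ge0$ everywhere and $\phi'\ge c\omega/\tau$ on $[-\tau,\tau]$. By (9), $S'\ge c'\omega/\tau$ with probability tending to one.

As $n\omega\ge cK$, the right side of (10) is $\preceq\eta$. Also $M\preceq(\omega K/n)^{1/2}$, so $M/S'\preceq\eta$. Equations (4), (6) and (8) give $\hat d-d\preceq\eta$. ∎

**Proof of Theorem 2(ii).** Keep $K=\lceil n^{1/(\alpha r+1)}\rceil$. Take $\Theta$ from Lemma 3 with $\delta=c_0K^{-r}$, where $c_0$ is small enough that the derivative bound there is at most $L/2$.

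*A prior.* Let $s_0,\dots,s_K$ be independent, with density proportional to $(1-s^2)^p$ on $(-1,1)$, where $p=\lceil10\log n\rceil$. Set $\mu=0$ and
$$
\Psi=\frac{e^{s_0\Theta}}{1+\beta},\qquad\beta(z)=\varsigma\sum_{k=1}^Ks_kz^k,\qquad\varsigma=\frac{K^{-r-1/2}}{\log n}.
$$
Then $d=s_0\delta$, $|\beta|_1\le K^{1/2-r}$ and $\|\beta\|\le K^{-r}$.

With probability tending to one, $\max|s_k|\le1/2$. Hoeffding's inequality on a grid also gives $\sup_{|z|=1}|\beta(z)|=o(K^{-r})$ with probability tending to one. By Bernstein's inequality for trigonometric polynomials, the $r$th derivative of $\log|1+\beta|^2$ is then $o(1)$. So the prior gives mass $1-o(1)$ to $\mathcal P$.

*Reduction to a linear model.* Put $\Pi=1-s_0\Theta+\beta$ and start all filters at zero. Then $\Pi_+Y=\varepsilon+\Delta$, where
$$
\Delta_t=(\Pi\Psi-1)(B)\varepsilon_t-\sum_{k\ge t}\Pi_k(\Psi-1)(B)\varepsilon_{t-k}-\sum_{k\ge t}\Pi_k\varepsilon_{t-k}
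$$
is predictable. We have
$$
\Pi\Psi-1=\{e^{s_0\Theta}(1-s_0\Theta)-1\}+s_0\Theta e^{s_0\Theta}\beta/(1+\beta).
$$
Each of the first two filters in $\Delta_t$ is thus at least quadratic in $\Theta$, $\beta$ and their tails. The coefficient comparison used for (11) bounds their $\ell^2$ norms by $C(\delta^2+|\beta|_1K^{-r})$. Consequently
$$
\|\Delta_t\|_2\le C\big(K^{1/2-2r}+K^{-r}t^{-1/2}+K^{-r}1_{t\le K}\big),
$$
$$
\sum_{t\le n}E|\Delta_t|^\alpha\le C\big(K^{1-\alpha(r-1/2)}+Kn^{-\alpha/2}+K^{1-\alpha r}\big)\to0.
$$
By Lemma 5, we may replace the sample by $Y=\Pi_+^{-1}\varepsilon$. The cost is $o(1)$ in total variation, uniformly in $(s_0,\dots,s_K)$.

In this model put $x_{t0}=(\Theta_+Y)_t$ and $x_t=(Y_{t-1},\dots,Y_{t-K})^\top$, with $Y_t=0$ for $t\le0$. The innovations are affine in the parameters:
$$
\varepsilon_t=Y_t-s_0x_{t0}+\varsigma\sum_{k=1}^Ks_kY_{t-k}.
$$
The posterior therefore has the form required by Lemma 6, with affine functions $1\pm\varepsilon_t$ and $1\pm s_k$. Write $q(x)=(1-x)^{-2}+(1+x)^{-2}$. Since $1/(G^{-1})_{00}=\min\{X^\top GX:X_0=1\}$, that lemma gives
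$$
\operatorname{Var}(s_0\mid Y)\ge\frac{E(Q^{-1}\mid Y)}{p+4}, \tag{12}
$$
where
$$
Q=\min_{u\in\mathbb R^K}\Big\{\sum_tq(\varepsilon_t)(x_t^\top u-x_{t0})^2+q(s_0)+\varsigma^{-2}\sum_{k=1}^Kq(s_k)u_k^2\Big\}.
$$

*Proof that $Q\preceq1$.* All bounds in this step hold with probability tending to one under the joint distribution of parameters and data. We have $\max|Y_t-\varepsilon_t|\le|\Pi^{-1}-1|_1\preceq K^{1/2-r}$. Together with (11) and Hoeffding's inequality, this gives $\max x_{t0}^2\preceq K^{-2r-1}$.

We use the restricted isometry theorem for partial random circulant matrices (Krahmer, Mendelson and Rauhut, 2014, Theorem 4.1) in the following form. Suppose that the $\varepsilon_t$ are bounded, centred and i.i.d., and that $K\ge Ck_0\log^4n$. Then, with probability tending to one, simultaneously for all $\mathcal S\subset(K,n]$ with $|\mathcal S|\le k_0$, the matrix $(\varepsilon_{t-k})_{t\in\mathcal S,\,1\le k\le K}$ has all $|\mathcal S|$ singular values between $\sigma\sqrt{K/2}$ and $\sigma\sqrt{3K/2}$.

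Take $k_0=\lfloor K/\log^5n\rfloor$. Replacing $\varepsilon$ by $Y$ changes each such matrix by $\preceq K^{3/2-r}$ in Frobenius norm. Its singular values thus remain between $c\sqrt K$ and $C\sqrt K$.

Define $\tau_1$ by $n\tau_1^\alpha=K/\log^6n$, so that $\tau_1^{-1}\preceq K^r$. Let $\mathcal S=\{t:1-|\varepsilon_t|<\tau_1\}$. By Markov's inequality, $|\mathcal S|\le k_0$ and $\mathcal S\subset(K,n]$. There is therefore a vector $u$ with
$$
x_t^\top u=x_{t0}\quad(t\in\mathcal S),\qquad|u|_2^2\le CK^{-1}\sum_{t\in\mathcal S}x_{t0}^2\preceq K^{-2r-1}.
$$
For this $u$, the terms of $Q$ with $t\in\mathcal S$ vanish, and the prior terms are $\preceq1$.

Put $q_t=q(\varepsilon_t)1_{t\notin\mathcal S}$. Then $q_t\le2\tau_1^{-2}$ and $Eq_t\le C\tau_1^{\alpha-2}$. Hence $\sum q_t\preceq K^{2r+1}$ and $\sum q_tx_{t0}^2\preceq1$. Sort the times $t>K$ by decreasing $q_t$ and divide them into groups of size $k_0$. The upper singular value bound gives
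$$
\Big\|\sum_{t>K}q_tx_tx_t^\top\Big\|_{\rm op}\le CK\Big(\max q_t+k_0^{-1}\sum q_t\Big)\preceq K^{2r+1}.
$$
The times $t\le K$ add at most $CK\sum_{t\le K}q_t\preceq K^2\tau_1^{\alpha-2}\preceq K^{2r+1}$. Thus $\sum q_t(x_t^\top u)^2\preceq1$, and $Q\preceq1$.

*Conclusion.* By (12), $\operatorname{Var}(s_0\mid Y)\ge\log^{-C}n$ with probability tending to one. The posterior is log-concave because $\alpha\ge1$, and so is its $s_0$-marginal. A univariate log-concave density is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007, Lemma 5.5). The probability that $|\hat d/\delta-s_0|\le\log^{-C}n$ therefore tends to zero, uniformly over estimators. Return to the original model and discard the prior mass outside $\mathcal P$ to obtain the result. ∎

## Appendix B: Additional technical results

### The effect of the initial values and the mean

Markov's polynomial inequality has the following consequence.

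**(M)** A polynomial of degree at most $D$ on an interval of length $T$ has constant sign, and at least half its maximal modulus, on some sub-interval of length $T/(4D^2)$.

**Lemma 4.** *Assume (A.1)–(A.3), and measure time from the start $t_0$. Then $\Psi_+^{-1}(Y-\bar Y)=\varepsilon+v$, where $v$ is $\mathcal F_0$-measurable and $|v|_2\preceq1$. There is an $\mathcal F_0$-measurable polynomial $P$, of degree at most $D=\lfloor\log^3n\rfloor$, such that*
$$
\max_{n_0\le t\le n}|v_t-P(t)|\preceq n^{-3/2},\qquad\max_{[n_0,n]}|P|\preceq n^{-1/2}.
$$

**Proof.** Let $\pi_k$ be the coefficients of $(1-z)^d$, and put
$$
y_t=\sum_{k\ge t}\pi_k(Y_{t-k}-\mu)+(\bar Y-\mu)\sum_{k<t}\pi_k,\qquad y_t'=\sum_{k\ge t}A_k\varepsilon_{t-k}.
$$
Then $(1-B)^d_+(Y-\bar Y)=A(B)\varepsilon-y$ and $v=A_+^{-1}(y'-y)$. We have $Ey_t'^2\le Ct^{-4}$.

The modulus of $\sum_{k\ge t}\pi_ke^{ik\lambda}$ is at most $C(t^{-d}+|\lambda|^d)$ for $|\lambda|\le1/t$. By summation by parts, it is at most $Ct^{-1-d}/|\lambda|$ elsewhere. Integrating its square against (1) bounds the variance of the first term of $y_t$ by $C/t$. The second term has variance at most $Cn_0^{2d-1}t^{-2d}$. Hence $|y|_2\preceq1$ and $|v|_2\preceq1$.

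For $k\ge1$, the beta integral gives
$$
\pi_k=-\frac{\sin\pi d}{\pi}\int_0^1x^{k-d-1}(1-x)^d\,dx.
$$
By (1), $\sum_{j\ge0}x^j(Y_{-j}-\mu)$ has $L^2$ norm at most $C(1-x)^{-1/2-d}$. It follows that $y_{t+1}-y_t=\int_0^1x^{t-1}\,dm(x)$ for a random signed measure $m$ with bounded expected total variation.

The function $t\mapsto x^{t-1}$ is analytic and bounded by one on $\operatorname{Re}t\ge1$. Its Taylor polynomial of degree $D-1$ about $t=n$ therefore has error at most $C\log n\,e^{-cD/\log n}$ on $[n_0/3,n]$. After summing increments, $y_t$ is within $\preceq n^{-2}$ of a polynomial of degree at most $D$ on that interval.

In $A_+^{-1}(y'-y)$, the lags above $n_0/2$ contribute at most $Cn_0^{-2}|y'-y|_2$. Also $\max_{t\ge n_0/2}|y_t'|\preceq n^{-3/2}$. Since a finite filter preserves polynomials, the first bound follows. The second follows from (M) and $|v|_2\preceq1$. ∎

### Predictable shifts of the innovations

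The next lemma is a standard Hellinger process argument.

**Lemma 5.** *Let $F=F_\alpha$ with $1\le\alpha<2$, and let $\Delta_t$ be $\mathcal F_{t-1}$-measurable. If $\sum_{t\le n}E|\Delta_t|^\alpha\to0$, then the total variation distance between the distribution of $(\varepsilon_t+\Delta_t)_{1\le t\le n}$ and $F^{\otimes n}$ tends to zero.*

**Proof.** Direct integration gives
$$
h_t:=1-\int\{f(y)f(y-\Delta_t)\}^{1/2}dy\le C|\Delta_t|^\alpha.
$$
Fix $x\in(0,1)$, and set the shifts to zero from the first $t$ at which $h_1+\dots+h_t>x$. This changes the sequence with probability $o(1)$.

For the modified sequence, given $\mathcal F_0$, the product $\prod_t\{f(\varepsilon_t+\Delta_t)/f(\varepsilon_t)\}^{1/2}/(1-h_t)$ has mean one. Since $\prod_t(1-h_t)\ge1-x$, the Hellinger affinity with $F^{\otimes n}$ is at least $1-x$. The total variation distance is then at most $\sqrt{2x}$. Let $x\downarrow0$. ∎

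### A variance bound on a polytope

**Lemma 6.** *Let $y_i(s)$ be finitely many affine functions of $s=(s_0,\dots,s_K)$, with gradients $g_i$. Suppose that $\{s:y_i(s)>0\text{ for all }i\}$ is bounded and non-empty. Let $s$ have density proportional to $\prod_iy_i^{p_i}$ on this set, where $0\le p_i\le p$. With $G=\sum_ig_ig_i^\top/y_i^2$,*
$$
\operatorname{Var}(s_0)\ge\frac{E(G^{-1})_{00}}{p+4}.
$$

**Proof.** For a smooth vector field $U$, put $T_U=\operatorname{div}U+\sum_ip_ig_i^\top U/y_i$. If $T_U$ and all the $g_i^\top U/y_i$ are bounded, then
$$
ET_U=0. \tag{13}
$$
Indeed, each $\log y_i$ changes at a bounded rate along the flow $\Phi_t$ of $U$. The flow is therefore a diffeomorphism of the open polytope for every $t$. A change of variables gives $E\exp\{\int_0^tT_U(\Phi_u(s))\,du\}=1$, and differentiation at zero gives (13).

Let $X$ be the column of $G^{-1}$ with index zero, and put
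$$
z_i=\frac{g_i^\top X}{y_i},\qquad\Omega_{ij}=\frac{g_i^\top G^{-1}g_j}{y_iy_j}.
$$
The matrix $\Omega$ is an orthogonal projection. Also $\sum z_i^2=X_0=(G^{-1})_{00}$, which is bounded because the polytope is bounded. The Jacobian of $X$ is $\partial X=2G^{-1}\sum_iz_ig_ig_i^\top/y_i^2$. Hence
$$
T_X=\sum_i(2\Omega_{ii}+p_i)z_i,\qquad\operatorname{tr}\{(\partial X)^2\}=4\sum_{i,j}\Omega_{ij}^2z_iz_j\le4X_0,
$$
where the inequality uses $\sum_j\Omega_{ij}^2=\Omega_{ii}\le1$.

Further differentiation gives
$$
\frac{g_i^\top(\partial X)X}{y_i}=2\sum_j\Omega_{ij}z_j^2=X\cdot\nabla z_i+z_i^2,\qquad
X\cdot\nabla\Omega_{ii}=2\sum_j\Omega_{ij}^2z_j-2\Omega_{ii}z_i,
$$
$$
T_{(\partial X)X}=X\cdot\nabla T_X+\operatorname{tr}\{(\partial X)^2\}+\sum_ip_iz_i^2.
$$
All these quantities are bounded, so (13) applies to the fields $X$, $s_0X$, $T_XX$ and $(\partial X)X$. The first two give $EX_0=-E\{(s_0-Es_0)T_X\}$. The last two give
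$$
ET_X^2=-E(X\cdot\nabla T_X)=E\Big[\operatorname{tr}\{(\partial X)^2\}+\sum_ip_iz_i^2\Big]\le(p+4)EX_0.
$$
The Cauchy–Schwarz inequality completes the proof. ∎
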